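# Marginal Bridges in Hilbert Spaces: A Sharp Noise Condition for Reaching the Schrödinger Bridge under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal bridge of a stochastic interpolant transports source to target, but it may change their coupling. For the Brownian-bridge interpolant in finite dimensions, and under standard assumptions, only the Schrödinger bridge is left unchanged, and iterating the marginal bridge converges to it. We determine when this remains true on a Hilbert space, for couplings of finite entropy relative to Brownian motion and sources with an arbitrary density relative to a Gaussian prior.

Both statements hold for all such data if and only if the Cameron–Martin spaces of the prior and the noise intersect in a closed subspace of the former. For commuting covariances, this says that the noise is at least as rough as the prior. Under this condition the iteration converges in total variation, even though the reference may have no transition density. When it fails, conditioning the prior on a suitable event of probability close to one creates a conserved winding number. For every feasible target there is then a continuum of Markov couplings with identical marginals, and the iteration cannot reach the Schrödinger bridge from a coupling with the wrong winding number.

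## 1 Introduction

### 1.1 Motivation and Overview

Yu (2025) formulates stochastic interpolants (Albergo et al., 2023) on a Hilbert space with trace-class noise, and distinguishes two generative processes. The *conditional bridge* remembers the source sample and targets the correct conditional law. The *marginal bridge* forgets it. One marginal model therefore serves both the forward and the inverse problem, but its conditional laws may be wrong. For which couplings are they right?

In finite dimensions the answer is the Schrödinger bridge. This fact underlies *iterative Markovian fitting* (IMF), which repeatedly replaces a coupling by the one that its marginal bridge generates. We show that on function spaces the answer depends on the noise covariance, and we find the exact condition for Gaussian priors.

### 1.2 Contributions

All results concern the Brownian-bridge interpolant and couplings of finite entropy relative to a stated reference.

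1. For the Brownian reference, we characterise the pairs of Gaussian prior and noise for which IMF converges to the Schrödinger bridge for every source with a density relative to the prior (Theorem 3).
2. We prove convergence for every Gaussian Markov reference whose two marginal covariances are dominated by the noise. The likelihoods need no smoothness, positivity or convexity. Given bounds on the domination and the initial entropy, the number of inaccurate iterates is bounded independently of dimension (Theorem 7).
3. When the condition in Theorem 3 fails, we construct a source for which IMF has a conserved quantity, and every value of this quantity is attained by a fixed point (Theorem 8).

### 1.3 Outline

Section 2 collects the background and discusses earlier work. Section 3 states the results and sketches their proofs. Appendix A contains the full proofs.

## 2 Background and Preliminaries

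### 2.1 Bridge Matching in Finite Dimensions

Join the two components of a coupling on $\mathbb R^d$ by a Brownian bridge. Suppose the resulting process is Markov. Dividing by the heat kernel shows that the density of the coupling relative to Brownian motion is a product $F(x)G(y)$, and the marginals determine such a coupling. This identifies the fixed point of IMF. Along the iteration, relative entropy decreases by at least the failure of the Markov property, which drives convergence.

### 2.2 Mathematical Preliminaries

Let $H$ be a real separable Hilbert space. The noise covariance $C$ is injective and trace class. The letter $Q$ denotes any trace-class covariance.

**Cameron–Martin spaces.** Write $H_Q=Q^{1/2}H$ and $H_C=C^{1/2}H$. With $\Sigma=Q+C$, there is a unique operator $0\le S\le I$ such that
$$Q=\Sigma^{1/2}S\Sigma^{1/2},\qquad C=\Sigma^{1/2}(I-S)\Sigma^{1/2}.$$
The map $v\mapsto\Sigma^{1/2}S^{1/2}v$ is an isometry from $(\ker S)^\perp$ onto $H_Q$. The same holds for $H_C$ with $I-S$ in place of $S$. By the spectral theorem, $\Sigma^{1/2}S^{1/2}v$ lies in $H_C$ exactly when $v$ lies in the range of $(I-S)^{1/2}$. Hence
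$$H_Q\cap H_C\text{ is closed in }H_Q\iff \operatorname{spec}(S)\cap(1-\delta,1)=\emptyset\ \text{ for some }\delta>0. \tag{2.1}$$

**Linear functionals.** For $v\in H$, choose $k_n\in H$ with $\sum_n\|\Sigma^{1/2}k_n-v\|<\infty$ and put $\ell_v(x)=\lim_n\langle k_n,x\rangle$. The limit exists on a Borel subspace of full measure for both $\mathrm N(0,Q)$ and $\mathrm N(0,C)$. Under these laws, $\ell_v$ and $\ell_{v'}$ have covariance $\langle Sv,v'\rangle$ and $\langle(I-S)v,v'\rangle$ respectively. Also $\ell_v(\Sigma^{1/2}h)=\langle v,h\rangle$ for all $h\in H$.

**Relative entropy.** We use the chain rule, data processing, lower semicontinuity, Pinsker's inequality and the bound
$$\int F\,\mathrm d\pi\le \mathrm{KL}(\pi|R)+\log\int e^F\,\mathrm dR. \tag{2.2}$$
By (2.2), laws of bounded entropy relative to $R$ have uniformly integrable densities. Consider a convex set of laws that is closed in total variation and contains one of finite entropy. On it, $\mathrm{KL}(\cdot|R)$ has a unique minimiser, to which every minimising sequence converges in total variation (Csiszár, 1975).

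**Reverse hypercontractivity.** The *maximal correlation* of jointly Gaussian elements $X,Y$ is the supremum of the correlations between their linear functionals. If it is at most $r<1$, then all measurable $F,G$ with values in $[0,1]$ satisfy
$$\mathbb E[F(X)G(Y)]\ge\big(\mathbb EF(X)\,\mathbb EG(Y)\big)^{\kappa},\qquad \kappa=1/(1-r). \tag{2.3}$$
For standard Gaussian sequences with cross-covariance $rI$, this follows from the inequality $\mathbb E[FG]\ge\|F\|_{1-r}\|G\|_{1-r}$ of Borell (1982). In general, write $Y=rX'+\sqrt{1-r^2}Z$ in orthonormal coordinates, with $X',Z$ standard and $Z$ independent of $(X,X')$. Then replace $F(X)$ by $\mathbb E[F(X)\mid X']$.

### 2.3 Challenges in Infinite Dimensions

**No transition density.** Start Brownian motion from a Gaussian prior that is not carried by $H_C$. The joint law of its endpoints is then singular to the product of their marginals, so there is no heat kernel to divide by. The Markov property yields only local differences of potentials, and these need not come from a global potential.

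**No strong compactness.** An entropy bound gives weak compactness, but conditional independence does not pass to weak limits. We need a stability statement that is uniform in the dimension.

### 2.4 Related Works

**IMF in finite dimensions.** Shi et al. (2023) and Peluchetti (2023) introduced IMF and proved its convergence on $\mathbb R^d$ under regularity assumptions. De Bortoli et al. (2023) identify the couplings preserved by bridge matching. Gushchin et al. (2024) use finitely many intermediate times. Gentiloni Silveri et al. (2025) obtain exponential rates under convexity-type assumptions. Léonard et al. (2014) survey Markov mixtures of bridges.

**Bridges in function spaces.** Yu (2025) and Yu et al. (2026) prove well-posedness results for targets in $H_C$. Park et al. (2024) and Pieper-Sethmacher and Paulin (2026) construct function-space bridges by control and $h$-transforms. Gaussian entropic transport on Hilbert spaces is treated in arXiv:2612.46966.

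The closest work is Föllmer and Gantert (1997). They show that the classical descriptions of Schrödinger processes can come apart for infinite-dimensional Brownian motion, so the possibility of a pathology is not new. To our knowledge, the exact condition, the convergence theorem without transition densities and the conservation law for IMF are new.

**Borrowed ideas.** Lemma 2 adapts standard entropy arguments (Föllmer, 1988; Shi et al., 2023). Lemma 5 is the operator form of the known Gaussian bridge (Bunne et al., 2023). Proposition 6 uses a Gaussian version of the cone method for coboundary expansion (Gromov, 2010). Our conserved quantity is an asymptotic cycle in the spirit of Schwartzman (1957). Ambrosio and Pratelli (2003) used an irrational rotation in a similar way to separate cyclical monotonicity from optimality.

## 3 Convergence and Its Failure

### 3.1 Framework

Fix $\varepsilon>0$. All source and target laws are assumed to have finite first moments in $H$.

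**Definition 1.** Let $(\xi_0,\xi_1)\sim\pi$, and let $W$ be an independent $C$-Wiener process. The *interpolant* is
$$x_t=(1-t)\xi_0+t\xi_1+\sqrt{2\varepsilon}\,(W_t-tW_1),$$
and $\Pi$ denotes its path law.

1. Write $I_t(\pi)$ for the mutual information of $\xi_0$ and $\xi_1$ given $x_t$. The coupling is *Markov* if $I_t(\pi)=0$ for all $t\in(0,1)$. Equivalently, $\Pi$ is a Markov law.
2. A *reference* is a Markov coupling $R$. The *Brownian reference* with source $\mu_0$ is $\mu_0(\mathrm dx)\,\mathrm N(x,2\varepsilon C)(\mathrm dy)$.
3. A coupling $\pi$ is *admissible* if $\mathrm{KL}(\pi|R)<\infty$. Its *Schrödinger bridge* $\pi_*$ minimises $\mathrm{KL}(\cdot|R)$ among couplings with the marginals of $\pi$.

This is the schedule $\alpha=1-t$, $\beta=t$, $\gamma^2=2\varepsilon t(1-t)$ in Yu (2025). The marginal bridge SDE then reads
$$\mathrm dX_t=f(t,X_t)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dW_t,\qquad f(t,x)=\frac{\mathbb E[\xi_1\mid x_t=x]-x}{1-t}. \tag{3.1}$$
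The conditional bridge also conditions on $\xi_0$. For a Markov coupling the two drifts agree.

For a finite set $T\subset(0,1)$, cut the path at the times in $T$. Let $\Pi^T$ be the law under which each segment is distributed as under $\Pi$, while past and future are conditionally independent given the state at each cut. Let $T_k=\{i2^{-k}:0<i<2^k\}$.

**Lemma 2.** *Let $\pi$ be admissible for a reference $R$.*

1. *The laws $\Pi^{T_k}$ converge in total variation to a weak solution of (3.1) with the one-time marginals of $\Pi$.*
2. *The endpoint law $\mathcal M\pi$ of this solution satisfies*
$$\mathrm{KL}(\mathcal M\pi|R)\le\mathrm{KL}(\pi|R)-I_{1/2}(\pi). \tag{3.2}$$
3. *If $\pi$ is Markov, then $\mathcal M\pi=\pi$. The Schrödinger bridge is Markov.*

*Proof.* See Section A.1. ∎

We call this solution the *marginal bridge*. For the Brownian reference, Girsanov's theorem shows that it is the only weak solution of finite relative entropy started from $\mu_0$. It samples the correct conditional laws exactly when $\mathcal M\pi=\pi$. IMF is the sequence $\mathcal M^n\pi$.

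**Theorem 3.** *Let $Q$ be a trace-class covariance, and use the Brownian reference. The following are equivalent.*

*(i) $H_Q\cap H_C$ is closed in $H_Q$.*

*(ii) For every source $\mu_0\ll\mathrm N(0,Q)$ and every admissible $\pi$ with that source, $\mathcal M^n\pi\to\pi_*$ in total variation.*

*(iii) For every such $\mu_0$ and $\pi$, the identity $\mathcal M\pi=\pi$ implies $\pi=\pi_*$.*

*Proof (sketch).* Under (i), we condition on the linear features that the noise leaves untouched. What remains is dominated by the noise, and Section 3.2 applies. If (i) fails, Theorem 8 contradicts (iii). Section A.6 gives the details. ∎

If $Q$ and $C$ commute, then $H_Q\cap H_C$ is dense in $H_Q$, so (i) means $Q\le\Lambda C$ for some $\Lambda<\infty$. For $Q=(1-\Delta)^{-s}$ and $C=(1-\Delta)^{-s'}$ on a torus, the condition is $s'\le s$. Squared-exponential noise violates it for every such prior.

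### 3.2 Rough Noise: Rigidity and Convergence

For the positive result, we allow separate priors at the two ends.

**Hypothesis 4.** The law $G$ is a centred Gaussian Markov coupling whose marginal covariances satisfy $Q_0,Q_1\le\Lambda C$. The source satisfies $\mu_0\ll\mathrm N(0,Q_0)$, and the reference is $R(\mathrm dx,\mathrm dy)=\mu_0(\mathrm dx)\,G(\mathrm dy\mid x)$.

The Brownian reference is an instance, with $Q_1=Q_0+2\varepsilon C$.

**Lemma 5.** *For any covariances $Q_0,Q_1\le\Lambda C$, such a coupling $G$ exists.*

*Proof.* See Section A.2. ∎

The main step shows that two nearly Markov couplings with equal marginals are close, whatever the dimension.

**Proposition 6.** *Fix $r<1$. For each $n$, let $(x,w,y)$ be a jointly Gaussian triple, possibly depending on $n$, with $x$ and $y$ independent given $w$. Suppose the maximal correlations of $(x,w)$ and $(w,y)$ are at most $r$. Let $\rho_n(x,y)$ and $\tilde\rho_n(x,y)$ be probability densities relative to this triple, such that:*

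1. *both sequences are uniformly integrable;*
2. *$\rho_n$ and $\tilde\rho_n$ give the same law to $x$, and the same law to $y$;*
3. *under each density, the mutual information of $x$ and $y$ given $w$ tends to zero.*

*Then $\mathbb E|\rho_n-\tilde\rho_n|\to0$.*

*Proof (sketch).* Near-independence gives $\log\rho\approx a(x,w)+b(w,y)$. For strongly correlated midpoints $w,w'$, the difference $a(x,w)-a(x,w')$ is then nearly independent of $x$. Rotating towards an independent Gaussian takes a bounded number of small steps, and summing these differences along the way produces a global potential. Thus $\rho$ is nearly of product form, and its marginals determine it. Section A.3 gives the details. ∎

**Theorem 7.** *Under Hypothesis 4, every admissible $\pi$ with source $\mu_0$ satisfies $\mathcal M^n\pi\to\pi_*$ in total variation. If also $\mathrm{KL}(\pi|G)\le L$, then for every $\eta>0$,*
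$$\#\{n:\|\mathcal M^n\pi-\pi_*\|_{\mathrm{TV}}>\eta\}\le N(\Lambda/\varepsilon,L,\eta)<\infty,$$
*where $N$ depends only on the displayed arguments.*

*Proof.* See Section A.4. ∎

### 3.3 Smooth Noise: A Conserved Winding Number

**Theorem 8.** *Suppose $H_Q\cap H_C$ is not closed in $H_Q$, and let $\eta\in(0,1)$. There are a Borel set $E$ with $\mathrm N(0,Q)(E)\ge1-\eta$ and a Borel function $c$ on $H\times H$ with the following properties.*

*Let $\mu_0$ be $\mathrm N(0,Q)$ conditioned on $E$, and use the Brownian reference. Let $\mu_1$ be any target that has an admissible coupling with $\mu_0$. On the admissible couplings of $\mu_0$ and $\mu_1$, put $\Phi(\pi)=\int c\,\mathrm d\pi$.*

1. *$\Phi$ is finite, and $\Phi(\mathcal M\pi)=\Phi(\pi)$.*
2. *If $\Phi(\pi)\ne\Phi(\pi_*)$, then no subsequence of $\mathcal M^n\pi$ converges to $\pi_*$, even weakly.*
3. *Every real number is the value of $\Phi$ at an admissible Markov coupling of $\mu_0$ and $\mu_1$.*

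*Proof (sketch).* The prior has directions in which it is far wider than the noise. In these directions we define angles $\theta_0,\theta_1,\dots$, and we remove thin slits so that $\theta_{j+1}$ counts the turns of $\theta_j$. The noise crosses only finitely many slits. The total winding of a path is therefore a function of its endpoints and is additive in time. A map preserving $\mu_0$ changes it by one, so the marginals do not determine its mean. Section A.5 gives the details. ∎

One may take $\mu_1=\mu_0*\mathrm N(0,2\varepsilon C)$, for which the Schrödinger bridge is Brownian motion itself. A continuum of other Markov processes of finite relative entropy then have the same bridges and the same endpoint marginals.

**Remark 9.** Domination of the covariance does not suffice without a Gaussian prior. The end of Section A.5 gives a source with covariance $C/2$ for which conclusions 1–3 also hold.

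### 3.4 Limitations

The bound $N$ in Theorem 7 is not explicit. Necessity of the noise condition is proved for the Brownian reference, using a specially constructed likelihood. We do not identify the limit of IMF in Theorem 8, and we do not treat initial couplings of infinite relative entropy.

## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 2

Let $X$ be the canonical process, and write $R$ also for the path law of the reference. Since $\Pi$ and $R$ have the same bridges, $\mathrm{KL}(\Pi|R)=\mathrm{KL}(\pi|R)$.

**Step 1: Entropy.** Apply the chain rule to successive segments. Under $R$, the law of a segment given the past depends only on its starting point. This gives, for any path law $\Pi$,
$$\mathrm{KL}(\Pi|R)=\mathrm{KL}(\Pi|\Pi^T)+\mathrm{KL}(\Pi^T|R). \tag{A.1}$$
For $k\le l$ we have $(\Pi^{T_k})^{T_l}=\Pi^{T_l}$, and therefore
$$\mathrm{KL}(\Pi^{T_k}|\Pi^{T_l})=\mathrm{KL}(\Pi^{T_k}|R)-\mathrm{KL}(\Pi^{T_l}|R).$$
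The entropies relative to $R$ thus decrease, and Pinsker's inequality shows that the sequence is Cauchy in total variation. Its limit $M$ has the one-time marginals of $\Pi$.

Data processing gives $\mathrm{KL}(\Pi|\Pi^{\{t\}})\ge I_t(\pi)$. Taking $t=1/2$ and using lower semicontinuity proves (3.2). The endpoint law of $\Pi^{\{t\}}$ has the marginals of $\pi$, so (A.1) forces $I_t(\pi_*)=0$ for every $t$. If $\pi$ is Markov, then $\Pi^T=\Pi$ for all $T$. This proves parts 2 and 3.

**Step 2: Short segments.** Let $F$ be a bounded function of $X_{[0,q]}$. For $q\le s\le t$, the Markov property gives
$$\mathbb E_R[F\mid X_{[s,t]}]=\mathbb E_R[F\mid X_s]=\mathbb E_R[F\mid X_{[s,1]}].$$
The last expression is a projection onto a decreasing family of subspaces, so it is $L^2$-continuous in $s$ outside a countable set.

Use a countable dense family of such $F$ for each rational $q$. For all but countably many $t$, we obtain $\mathbb E_R[F\mid X_{[s,t]}]\to\mathbb E_R[F\mid X_t]$ as $s\uparrow t$. By density and path continuity, this extends to every square-integrable function of $X_{[0,t]}$. For these $t$, the $\sigma$-field $\bigcap_{s<t}\sigma(X_{[s,t]})$ equals $\sigma(X_t)$ up to $R$-null sets, hence up to $\Pi$-null sets.

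**Step 3: The SDE.** Given its endpoints, $X$ has drift $D_t=(X_1-X_t)/(1-t)$ under $\Pi$, and $\mathbb E_\Pi\int_0^1\|D_t\|\,\mathrm dt<\infty$. Let $t_k$ be the left endpoint of the dyadic segment containing $t$, and set $f_t^k=\mathbb E_\Pi[D_t\mid X_{[t_k,t]}]$.

Project onto the filtration of each segment and apply Lévy's characterisation. This shows that, under $\Pi^{T_k}$, the process $X_t-X_0-\int_0^tf^k_s\,\mathrm ds$ is a $2\varepsilon C$-Wiener process in the canonical filtration. Step 2 and backward martingale convergence give
$$\mathbb E_{\Pi^{T_k}}\int_0^1\|f_t^k-f(t,X_t)\|\,\mathrm dt=\mathbb E_\Pi\int_0^1\|f_t^k-f(t,X_t)\|\,\mathrm dt\to0.$$
Since $\Pi^{T_k}\to M$ in total variation, the conditional characteristic functions of the increments pass to the limit. Hence $M$ solves (3.1). ∎

### A.2 Proof of Lemma 5

The operators $A_i=C^{-1/2}Q_i^{1/2}$ are bounded. Put
$$B=A_0^*A_1/(2\varepsilon),\qquad V=2B\big(I+(I+4B^*B)^{1/2}\big)^{-1}.$$
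Functional calculus gives $\|V\|<1$ and $V(I-V^*V)^{-1}=B$. Let $u_0,u_1$ be jointly Gaussian white noises on $H$ with cross-covariance $V$, and set $\xi_i=Q_i^{1/2}u_i$. The precision operator of $(u_0,u_1)$ is bounded, with off-diagonal block $-B$.

Observing $x_t$ amounts to observing $(1-t)A_0u_0+tA_1u_1$ in white noise of variance $2\varepsilon t(1-t)$. This adds $B$ to the off-diagonal block of the precision. The posterior covariance is therefore block diagonal, so $I_t=0$. ∎

### A.3 Proof of Proposition 6

We suppress the index $n$. All functions below may depend on $n$, and all constants are independent of it. A *weight* is a random variable $\chi$ with values in $[0,1]$.

- We write $U\approx V$ *with weight* $\chi$ if $\mathbb E[\chi;|U-V|>\eta]\to0$ for every $\eta>0$.
- We call $U$ *tight with weight* $\chi$ if $\limsup_n\mathbb E[\chi;|U|>M]\to0$ as $M\to\infty$.

Passing to orthonormal coordinates, we may take $x,w,y$ to be standard Gaussian sequences with
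$$\operatorname{Cov}(x,w)=A,\qquad\operatorname{Cov}(y,w)=B,\qquad\operatorname{Cov}(x,y)=AB^*,\qquad\|A\|,\|B\|\le r.$$

Call a finite family of Gaussian sequences *separated* if its joint covariance lies between $K^{-1}I$ and $KI$ for a constant $K$. Conditional covariances inherit these bounds. Any two members therefore have maximal correlation at most $1-K^{-2}$, also after conditioning on other members, so (2.3) applies with a fixed $\kappa$. The triple $(x,w,y)$ is separated.

**Step 0: Removing a variable.** Let $(X,Y,Z)$ be separated. Let $\chi_1(X),\chi_2(Y),\chi_3(Z)$ be weights, with $\mathbb E\chi_2$ bounded away from zero, and put $h=\mathbb E[\chi_2\mid Z]$. Applying (2.3) to $\chi_2$ and $\mathbf 1_{\{h\le t\}}$ gives
$$\mathbb P(h\le t)\le t^{1/\kappa}/\mathbb E\chi_2. \tag{A.2}$$

*Claim. If $U(X,Z)\approx V(Y,Z)$ with weight $\chi_1\chi_2\chi_3$, then there is a function $D$ such that $U\approx D(Z)$ with weight $\chi_1\chi_3$.*

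Let $D(Z)$ be a median of $V$ under the conditional law given $Z$, weighted by $\chi_2$. Apply (2.3), conditionally on $Z$, to $\chi_1\mathbf 1_{\{U>D+\eta\}}$ and $\chi_2\mathbf 1_{\{V\le D\}}$. Multiply by $\chi_3\ge\chi_3^\kappa$, take expectations and use Jensen's inequality:
$$\mathbb E[\chi_1\chi_2\chi_3;|U-V|>\eta]\ge\big(\tfrac12\,\mathbb E[\chi_1\chi_3h;U>D+\eta]\big)^\kappa.$$
The same holds for the event $U<D-\eta$. The factor $h$ can be dropped by (A.2), which proves the claim.

**Step 1: Taking logarithms.** Write $\rho_x=\mathbb E[\rho\mid x]$, $\rho_{xw}=\mathbb E[\rho\mid x,w]$, and so on. Set
$$\chi=\rho_x\wedge1,\qquad\chi'=\rho_y\wedge1.$$
By uniform integrability, both weights have means bounded away from zero.

Let $F=\{\rho_{xw}\le t\}$, so that $\mathbb E[\rho\mathbf 1_F\mid x]\le t$. Apply (2.3), conditionally on $x$, to $\mathbf 1_F$ and $(\rho\wedge M)/M$:
$$\mathbb P(F\mid x)\,\mathbb E[\rho\wedge M\mid x]\le M(t/M)^{1/\kappa}.$$
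Consequently
$$\mathbb E[\chi;\rho_{xw}\le t]\le M(t/M)^{1/\kappa}+\mathbb E(\rho-M)_+.$$
Choosing $M$ large and then $t$ small makes this uniformly small. The same holds for $\rho_{wy}$ with weight $\chi'$. As $\mathbb E\rho_w=1$, the ratio $\rho_{xw}\rho_{wy}/\rho_w$ is bounded away from zero in probability, with weight $\chi\chi'$.

This ratio is the density obtained by making $x$ and $y$ independent given $w$. Assumption 3 and Pinsker's inequality give $\mathbb E|\rho-\rho_{xw}\rho_{wy}/\rho_w|\to0$. Hence, with weight $\chi\chi'$, the event $\rho=0$ is asymptotically negligible, $\log\rho$ is tight, and
$$\log\rho(x,y)\approx a(x,w)+b(w,y),\qquad a=\log\rho_{xw},\quad b=\log(\rho_{wy}/\rho_w). \tag{A.3}$$
Where a logarithm is undefined, we set it to zero.

**Step 2: Several midpoints.** Let $g_1,g_2,g_3$ be independent copies of $w$, and write $w_p=\sum_kp^{(k)}g_k$ for $p\in\mathbb R^3$. Fix a large integer $m$ and let $\omega=\pi/(2m)$. For $0\le i\le m$, define the unit vectors
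$$p_i=(\cos i\omega\cos\omega,\ \cos i\omega\sin\omega,\ \sin i\omega),\qquad q_i=(\cos i\omega\cos\omega,\ -\cos i\omega\sin\omega,\ \sin i\omega).$$
They run along two meridians and meet at $p_m=q_m$.

For $i<m$, put $\vartheta=(i+\frac12)\omega$ and
$$e=\frac{(\cos\vartheta,\ 0,\ \cos\omega\sin\vartheta)}{\cos\omega\,\cos(\omega/2)}.$$
Then $\langle e,p\rangle=1$ for every $p\in\{p_i,q_i,p_{i+1},q_{i+1}\}$, and $1\le|e|\le1/(\cos\omega\cos(\omega/2))$.

Define $x=Aw_e+\bar x$ and $y=Bw_e+\bar y$, where $(\bar x,\bar y)$ is centred Gaussian, independent of the $g_k$, with covariance
$$\begin{pmatrix}I-|e|^2AA^*&(1-|e|^2)AB^*\\(1-|e|^2)BA^*&I-|e|^2BB^*\end{pmatrix}\ \ge\ \big(1-r^2(2|e|^2-1)\big)I.$$
Choose $m$, depending only on $r$, so that this lower bound is at least $(1-r^2)I/2$. Comparing covariances gives three facts about this configuration.

- For each of the four points $p$, the triple $(x,w_p,y)$ has the original law.
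- For two of these points $p,q$, the law of $(x,y,w_p,w_q)$ depends on $i,p,q$ only through $\langle p,q\rangle$.
- The family $(x,y,g_1,g_2,g_3)$ is separated. So is $(x,y,w_p,w_q)$ when $p\ne q$.

**Step 3: A global potential.** Subtracting two instances of (A.3) gives, with weight $\chi\chi'$,
$$a(x,w_p)-a(x,w_q)\approx b(w_q,y)-b(w_p,y).$$
By Step 0 with $Z=(w_p,w_q)$,
$$a(x,w_p)-a(x,w_q)\approx D_{pq}\quad\text{with weight }\chi. \tag{A.4}$$
Here $D_{pq}$ is a function of $(w_p,w_q)$, and we choose the same function for pairs with the same inner product. For $p=q$ we take $D_{pq}=0$.

Apply (A.4) to four edges of the configuration in Step 2:
$$D_{p_iq_i}-D_{p_{i+1}q_{i+1}}\approx D_{p_ip_{i+1}}-D_{q_iq_{i+1}}.$$
This holds at first with weight $\chi$. Both sides depend only on $(g_1,g_2,g_3)$, so by (A.2) it holds with weight $1$. We can therefore sum it over $0\le i<m$.

We have $w_{p_i}=\cos(i\omega)\,w_{p_0}+\sin(i\omega)\,g_3$, and likewise for $q_i$. So there is a single function $\Psi$ with
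$$D_{p_0q_0}\approx\Psi(w_{p_0},g_3)-\Psi(w_{q_0},g_3).$$
The variable $g_3$ is independent of $(w_{p_0},w_{q_0})$. By Fubini's theorem we may fix its value, depending on $n$, and keep the approximation. This gives a function $\varphi$ with $D_{p_0q_0}\approx\varphi(w_{p_0})-\varphi(w_{q_0})$.

**Step 4: Product form.** By (A.4), with weight $\chi$,
$$a(x,w_{p_0})-\varphi(w_{p_0})\approx a(x,w_{q_0})-\varphi(w_{q_0}).$$
Step 0 with $Z=x$ gives $a(x,w)-\varphi(w)\approx\varphi_0(x)$ with weight $\chi$. Then (A.3) becomes
$$\varphi(w)+b(w,y)\approx\log\rho(x,y)-\varphi_0(x)\quad\text{with weight }\chi\chi'.$$
Step 0 with $(X,Y,Z)=(w,x,y)$ approximates the left side by a function $\varphi_1(y)$, with weight $\chi'$. Thus $\log\rho\approx\varphi_0(x)+\varphi_1(y)$ with weight $\chi\chi'$.

The density $\tilde\rho$ has the same weights. Repeating the argument for it and subtracting, we find functions $u,v$ with
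$$\log(\rho/\tilde\rho)\approx u(x)+v(y)\quad\text{with weight }\chi\chi'. \tag{A.5}$$

**Step 5: Using the marginals.** Move a constant between $u$ and $v$ so that zero is a $\chi$-weighted median of $u$. By (2.3),
$$\mathbb E[\chi\chi';u+v>M]\ge\big(\tfrac12\,\mathbb E\chi\cdot\mathbb E[\chi';v>M]\big)^\kappa,$$
and similarly for the lower tail. The sum $u+v$ is tight with weight $\chi\chi'$, by Step 1 and (A.5). Hence so is $v$, and then so is $u$.

For any event $F$ and $\delta\in(0,1)$,
$$\mathbb E[\rho;F]\le2\delta+\mathbb E(\rho-M)_++M\delta^{-2}\,\mathbb E[\chi\chi';F],$$
and likewise for $\tilde\rho$. So (A.5) and the t'ightness of $u,v$ also hold under the probability law $\bar{\mathbb P}$ with density $(\rho+\tilde\rho)/2$.

Equality of the marginals now gives
$$0=\mathbb E\big[(\rho-\tilde\rho)(\arctan u+\arctan v)\big]=2\,\bar{\mathbb E}\Big[\tanh\Big(\frac{u+v}2\Big)(\arctan u+\arctan v)\Big]+o(1).$$
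The last integrand is continuous and nonnegative, and it vanishes only where $u+v=0$. By tightness, $u+v\to0$ in $\bar{\mathbb P}$-probability. Finally,
$$\mathbb E|\rho-\tilde\rho|=2\,\bar{\mathbb E}\Big|\tanh\frac{u+v}2\Big|+o(1)\to0.\qquad∎$$

### A.4 Proof of Theorem 7

Consider $(x,w,y)=(\xi_0,x_{1/2},\xi_1)$ under $G$. In $w$, the signal $(\xi_0+\xi_1)/2$ has covariance at most $\Lambda C$, and the independent noise has covariance $\varepsilon C/2$. Both maximal correlations are therefore at most
$$r=\big(\Lambda/(\Lambda+\varepsilon/2)\big)^{1/2}<1.$$

The coupling $R$ is Markov, since it reweights $G$ by a function of $\xi_0$. Put $\pi_n=\mathcal M^n\pi$. By (3.2),
$$\mathrm{KL}(\pi_n|R)\le\mathrm{KL}(\pi|R),\qquad\sum_nI_{1/2}(\pi_n)\le\mathrm{KL}(\pi|R). \tag{A.6}$$
Since $R\ll G$, the densities $\mathrm d\pi_n/\mathrm dG$ are uniformly integrable. The coupling $\pi_*$ is Markov and has the same marginals as $\pi_n$. Proposition 6 with $\tilde\rho_n=\mathrm d\pi_*/\mathrm dG$ gives convergence.

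Now suppose $\mathrm{KL}(\pi|G)\le L$. On couplings with source $\mu_0$, the entropies relative to $G$ and $R$ differ by the finite constant $\mathrm{KL}(\mu_0|\mathrm N(0,Q_0))$. So $\pi_*$ and every $\pi_n$ have entropy at most $L$ relative to $G$.

There is $\delta=\delta(r,L,\eta)>0$ such that $I_{1/2}(\pi_n)\le\delta$ implies $\|\pi_n-\pi_*\|_{\mathrm{TV}}\le\eta$. Otherwise a sequence of counterexamples would contradict Proposition 6, which allows the spaces and marginals to vary. By (A.6), we may take $N=L/\delta$. ∎

### A.5 Proof of Theorem 8

For $s\in\mathbb R/\mathbb Z$, let $[s]$ be its representative in $(-\frac12,\frac12]$. Put $\delta_j=\eta/(10(j+1)^2)$ for $j\ge0$. The letter $K$ denotes constants independent of $j$.

We first construct $\mu_0$ and Borel angles $\theta_j:H\to\mathbb R/\mathbb Z$ with three properties. Write $d_j=[\theta_j-4\theta_{j+1}]$.

**(P1)** $|d_j|\le\frac12-\delta_j$ for all $j$, $\mu_0$-almost surely.

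**(P2)** There is a $\mu_0$-preserving bijection $\Theta$ of a set of full measure, with $\|\Theta x-x\|_{H_C}\le K$ and $\theta_j(\Theta x)=\theta_j(x)+4^{-j}$.

**(P3)** For $\mu_0$-almost every $x$ and every $t\le1$,
$$\mathbb P\Big(\big|[\theta_j(x+\sqrt{2\varepsilon}W_t)-\theta_j(x)]\big|>\delta_j/10\Big)\le Ke^{-5^j}.$$

**Step 1: Wide coordinates.** By (2.1), the spectrum of $I-S$ accumulates at zero from above. Choose unit vectors $v_i$, $i\ge0$, in its spectral subspaces for disjoint intervals $[\lambda_i^{-2}/2,\lambda_i^{-2}]$. The numbers $\lambda_i\ge2$ can be made to grow as fast as we wish. Set
$$\ell_i=\lambda_i\ell_{v_i},\qquad e_i=\frac{\Sigma^{1/2}Sv_i}{\lambda_i\langle Sv_i,v_i\rangle}.$$
Under the prior, the $\ell_i$ are independent, with variances at least $\lambda_i^2/2$. Under $\mathrm N(0,C)$, their variances are at most $1$. Moreover, $\ell_k(e_i)=\mathbf 1_{\{k=i\}}$ and $\|e_i\|_{H_C}\le3$.

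By Gaussian regression, $x-\sum_i\ell_i(x)e_i$ is independent of $(\ell_i(x))_i$ under the prior. Any law-preserving change of these coordinates, made by moving along the $e_i$, therefore preserves the prior.

**Step 2: Angles.** Tile the plane of $(\ell_{2j},\ell_{2j+1})$ by squares of side $3^j$. Call a square *central* if each of the two Gaussian densities varies by a factor of at most $2$ along the corresponding side. Take $\lambda_{2j}$ and $\lambda_{2j+1}$ so large that the central squares have probability at least $1-\delta_j$.

Map each square to $[-1,1]^2$ by its two conditional distribution functions, rescaled. The conditional law becomes uniform. On a central square, this map has Lipschitz constant at most $K3^{-j}$, and its inverse has Lipschitz constant at most $K3^j$.

For the image point $p$, let $r_j=|p|_\infty$. Let $\theta_j$ be the position of $p/r_j$ on the boundary of $[-1,1]^2$, measured by normalised arclength. Set $\theta_j=0$ wherever it is undefined. Lebesgue measure equals $8r\,\mathrm dr\,\mathrm d\theta$ in these coordinates, so $\theta_j$ is uniform and independent of the square and of $r_j$.

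Let $E$ be the event that, for every $j$,

- the square is central;
- $\delta_j\le r_j\le1-\delta_j$;
- $|d_j|\le\frac12-\delta_j$.

Its prior probability is at least $1-6\sum_j\delta_j\ge1-\eta$, and (P1) holds.

Let $\Theta$ add $4^{-j}$ to each $\theta_j$, keeping the squares and radii fixed. It preserves every $d_j$, hence $E$, and hence $\mu_0$. Its displacement in $H_C$ is at most $K\sum_j(3/4)^j$. This is (P2).

Finally, let $x\in E$. For $K$ large, moving its $j$th pair of coordinates by at most $\delta_j^23^j/K$ keeps that pair in the same square and changes $\theta_j$ by at most $\delta_j/10$. The noise exceeds this size with probability at most $4\exp(-\delta_j^49^j/K)$, for a further constant $K$. This gives (P3).

**Step 3: The winding number.** Define
$$c_J(x,y)=4^J[\theta_J(y)-\theta_J(x)]+\sum_{j<J}4^j\big(d_j(y)-d_j(x)\big).$$
Let $c=\lim_Jc_J$ where a finite limit exists, and $c=0$ elsewhere. With $\Delta_j=[\theta_j(y)-\theta_j(x)]$,
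$$c_{j+1}-c_j=4^jn_j,\qquad n_j=4\Delta_{j+1}-\Delta_j+d_j(y)-d_j(x).$$
The number $n_j$ is an integer, and $|n_j|\le3$.

Suppose that $x$ satisfies (P1) and that $|\Delta_j|,|\Delta_{j+1}|\le\delta_j/10$. Then $d_j(x)+\Delta_j-4\Delta_{j+1}$ lies in $(-\frac12,\frac12)$, so it equals $d_j(y)$. Thus $n_j=0$.

Take $(x,y)=(X_0,X_t)$ under the Brownian reference $R$. Let $J_*$ be the last index with $|\Delta_j|>\delta_j/10$, or $-1$ if there is none. By (P3), $R(J_*\ge j)\le Ke^{-5^j}$. The sequence $c_J$ is constant for $J>J_*$, and $|c|\le4^{J_*+1}$. Hence
$$\mathbb E_R\,e^{a|c(X_0,X_t)|}<\infty\qquad\text{for every }a>0. \tag{A.7}$$

The function $c_J$ is additive on any three points whose $J$th angles lie in an arc of length less than $\frac12$. For fixed $s,t$ and $k\in\mathbb Z$, we therefore have, $R$-almost surely,
$$c(X_s,X_t)=c(X_0,X_t)-c(X_0,X_s),\qquad c(\Theta^kX_0,X_1)=c(X_0,X_1)-k. \tag{A.8}$$
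The second identity uses $c_J(x,\Theta^kx)=k$ for large $J$.

**Step 4: Conservation.** By (2.2), if $\mathrm{KL}(\pi|R)\le L$, then
$$\int_{\{|c|>M\}}|c|\,\mathrm d\pi\le\frac1a\Big(L+\log\mathbb E_R\,e^{a|c|\mathbf 1_{\{|c|>M\}}}\Big).$$
By (A.7), this is uniformly small once $a$ and then $M$ are large. On a set of bounded entropy the densities are uniformly integrable, so weak convergence extends to all bounded Borel test functions. Hence $\Phi$ is finite and weakly continuous on such sets.

Let $0=t_0<\dots<t_{2^k}=1$ be the dyadic partition. Both $\Pi$ and $\Pi^{T_k}$ have finite entropy relative to $R$. By (A.7) and (A.8), under either law,
$$c(X_0,X_1)=\sum_ic(X_{t_i},X_{t_{i+1}}),$$
with integrable terms. Each term has the same distribution under both laws, so the two means of $c(X_0,X_1)$ agree. Letting $k\to\infty$ gives $\Phi(\mathcal M\pi)=\Phi(\pi)$. This proves part 1. Part 2 follows from weak continuity, since the iterates have bounded entropy.

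**Step 5: Fixed points.** Let $\pi$ be admissible. The law of $(\Theta^k\xi_0,\xi_1)$ has the same marginals as $\pi$. It is also admissible: by the Cameron–Martin formula and (2.2), for $h\in H_C$,
$$\mathrm{KL}\big(\nu\,|\,\mathrm N(x+h,2\varepsilon C)\big)\le2\,\mathrm{KL}\big(\nu\,|\,\mathrm N(x,2\varepsilon C)\big)+\|h\|_{H_C}^2/(2\varepsilon),$$
and we apply this with $\nu=\pi(\cdot\mid x)$ and $h=\Theta^kx-x$. By (A.8), its value of $\Phi$ is $\Phi(\pi)-k$. So $\Phi$ is unbounded in both directions.

For $a\in\mathbb R$, let $R_a$ have density proportional to $e^{ac}$ relative to $R$. By (A.8), this density splits at each time $t$ into a function of $(\xi_0,x_t)$ times a function of $(x_t,\xi_1)$. Thus $R_a$ is Markov. By (A.7) it has the same admissible couplings as $R$, and
$$\mathrm{KL}(\pi|R_a)=\mathrm{KL}(\pi|R)-a\Phi(\pi)+\text{constant}.$$
Let $\pi^a$ minimise this among couplings of $\mu_0$ and $\mu_1$. By Lemma 2, $\pi^a$ is Markov.

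For every admissible $\pi$, minimality gives $a\Phi(\pi^a)\ge a\Phi(\pi)-\mathrm{KL}(\pi|R)$. Hence $\Phi(\pi^a)\to\pm\infty$ as $a\to\pm\infty$.

It remains to show that $a\mapsto\Phi(\pi^a)$ is continuous. From
$$|a\Phi(\pi)|\le\tfrac12\mathrm{KL}(\pi|R)+\tfrac12\log\mathbb E_Re^{2|ac|}$$
and minimality, both $\mathrm{KL}(\pi^a|R)$ and $\Phi(\pi^a)$ are locally bounded in $a$. If $a_n\to a$, then $(\pi^{a_n})$ is therefore a minimising sequence for $R_a$. It converges to $\pi^a$ in total variation, and Step 4 gives $\Phi(\pi^{a_n})\to\Phi(\pi^a)$. The intermediate value theorem proves part 3. ∎

**Proof of Remark 9.** Steps 3–5 use only (P1)–(P3). Let $H$ be infinite-dimensional, and take an eigenbasis of $C$ normalised in $H_C$. Split it into blocks, the $j$th consisting of $9^j$ pairs of coordinates.

Draw $(\theta_j)$ from Haar measure on the compact group of sequences with $\theta_j=4\theta_{j+1}$. Independently, choose one pair uniformly in each block. Give that pair the value $3^j(\cos2\pi\theta_j,\sin2\pi\theta_j)$, and set the others to zero. The coordinates are centred and uncorrelated, with variance $\frac12$, so the covariance is $C/2$.

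For general $x$, let $\theta_j(x)$ be the angle of the first pair of largest norm in block $j$. Then $d_j=0$ almost surely, which gives (P1). Rotating the chosen pairs gives (P2). The angle changes by more than $\delta_j/10$ only if one of $2\cdot9^j$ noise coordinates exceeds $\delta_j3^j/K$ in absolute value, which gives (P3). ∎

### A.6 Proof of Theorem 3

Statement (ii) implies (iii). If (i) fails, Theorem 8 with $\mu_1=\mu_0*\mathrm N(0,2\varepsilon C)$ gives distinct admissible fixed points with equal marginals, so (iii) fails. It remains to show that (i) implies (ii).

Let $G$ be the Brownian reference with source $\mathrm N(0,Q)$. Let $P$ be the projection onto $\ker(I-S)$, let $(v_i)$ be an orthonormal basis of this kernel, and put $s(x)=(\ell_{v_i}(x))_i$. These functionals vanish almost surely on the noise, so
$$s(\xi_0)=s(x_{1/2})=s(\xi_1)\qquad G\text{-almost surely}.$$
Given $s$, the source is Gaussian with covariance
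$$\Sigma^{1/2}S(I-P)\Sigma^{1/2}\le\delta^{-1}C,$$
by (2.1). As in Section A.4, the conditional Gaussian triple satisfies the correlation bounds of Proposition 6. It is also Markov, since $s$ is a function of $x_{1/2}$.

Disintegrate $G$, $R$, $\pi_*$ and $\pi_n=\mathcal M^n\pi$ along $s$, marking conditional laws by a superscript. The last three give $s$ the same law, and we take expectations over that law. For almost every $s$ we have $R^s\ll G^s$, and $\pi_n^s$ and $\pi_*^s$ have the same marginals. With $L=1+\mathrm{KL}(\pi|R)$, the chain rule and (3.2) give
$$\mathbb E\,\mathrm{KL}(\pi_n^s|R^s)\le L,\qquad\sum_n\mathbb E\,I_{1/2}(\pi_n^s)\le L,\qquad\mathbb E\,I_{1/2}(\pi_*^s)=0.$$
In particular, $I_{1/2}(\pi_n^s)\to0$ for almost every $s$.

Suppose $\pi_n$ does not converge to $\pi_*$ in total variation. Then there is $\eta>0$ such that, for infinitely many $n$, the event $\|\pi_n^s-\pi_*^s\|_{\mathrm{TV}}>\eta$ has probability at least $\eta$. For those $n$, Markov's inequality shows that
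$$\|\pi_n^s-\pi_*^s\|_{\mathrm{TV}}>\eta\quad\text{and}\quad\mathrm{KL}(\pi_n^s|R^s)\le2L/\eta$$
hold together with probability at least $\eta/2$.

For a set of $s$ of positive probability, both therefore hold infinitely often. Along such a subsequence the densities $\mathrm d\pi_n^s/\mathrm dG^s$ are uniformly integrable, and Proposition 6 gives a contradiction. ∎
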